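# Sampled Softmax with Sublogarithmic Kernel-Based Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-based sampling, which underlies Random Fourier softmax (RF-softmax), draws negative classes from an input-dependent distribution by descending a binary tree of feature sums. With $n$ classes, one sample takes $\Theta(\log n)$ inner products, and one change to a class embedding rewrites $\Theta(\log n)$ stored vectors. We ask whether this logarithm is necessary. Among all data structures that store fixed linear combinations of the class features, we show that the optimal cost of one sample plus one update is $\Theta(\log n/\log\log n)$. The upper bound is attained by an exact sampler, and the lower bound holds even at total variation error $1/2$. We then show that sampling alone can be made exponentially cheaper. With $\mathcal O(\log^2 n)$ vectors rewritten per update, an exact sample takes $\mathcal O(\log\log n)$ inner products, with high probability over the construction. For fixed class embeddings and $D$ features, this becomes $\mathcal O(\log\log D)$, independently of the number of classes.

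## 1 Introduction

A softmax classifier with input embedding $\mathbf h$ and class embeddings $\mathbf c_1,\dots,\mathbf c_n$ assigns to class $i$ a probability proportional to $e^{\tau\mathbf h^T\mathbf c_i}$. When $n$ is large, *sampled softmax* [2] estimates the gradient of the loss from a few randomly drawn negative classes. The estimate is best when the negatives follow the softmax distribution itself [1, 3]. This distribution changes with every input and every parameter update, so training needs a data structure that supports both.

### 1.1 Kernel-based sampling

Blanc and Rendle [3] use a feature map $\phi$ with values in $\mathbb R^D$ and sample from

$$q_i=\frac{w_i}{\sum_j w_j},\qquad w_i=\phi(\mathbf h)^T\phi(\mathbf c_i)\ge 0. \tag{1}$$

They place the classes at the leaves of a binary tree and store at each node the sum of the features below it. One inner product gives the weight of a subtree, so sampling and updating both take $\mathcal O(D\log n)$ time. Rawat et al. [1] take $\phi$ to be Random Fourier Features [4]. For normalized embeddings and large $D$, the weights are then positive and $q$ is close to the softmax distribution.

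Work on this method has concentrated on the choice of $\phi$, which determines the factor $D$. We consider the other factor: *how many inner products does a sample from (1) require, and at what update cost?*

The sum tree is classical [5] and is also used for determinantal point processes [6]. Fixed weights admit constant-time sampling [7], even under updates [8], but those methods do not apply when a new input changes all $n$ weights. Blanc and Rendle [3] point out that alias tables may help for nonnegative feature maps. Fourier features, however, take both signs. Methods based on clustering [9, 10] gain speed by changing the sampling distribution. Inverting the cumulative distribution leads to dynamic partial sums, which require $\Omega(\log n)$ time per operation [11]. We know of no earlier sampler for general features that improves on the tree.

The closest techniques come from linear sketching. Precision sampling [12] and perfect samplers [13] extract a sample from a sketch, but they rely on the randomness of the sketch, so independent samples need fresh sketches. Indyk, Price and Woodruff [14] locate a dominant coordinate with $\mathcal O(\log\log n)$ adaptive measurements. In our setting, forming a fresh dense measurement costs $\mathcal O(nD)$ time, so the measurements must be stored in advance and reused. Known lower bounds on the update time of sketches [15] rest on a space restriction, which we do not impose.

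### 1.2 Our contributions

**Theory.** We prove a trade-off between the number $r$ of inner products per sample and the number $u$ of vectors rewritten per update: $u\log(r\log n)=\Omega(\log n)$ (Section 2).

**Algorithms.** We give a sampler that attains this trade-off for every $r$ between $\log n/\log\log n$ and $n$. We also give a sampler with $r=\mathcal O(\log\log n)$ and polylogarithmic updates (Section 3). Both apply to every feature map satisfying (1), and both leave the sampling distribution unchanged.

| Method | Inner products per sample | Vectors per update | Exactness |
|---|---|---|---|
| Binary tree [1, 3] | $\mathcal O(\log n)$ | $\mathcal O(\log n)$ | always |
| Theorem 2 | $\mathcal O(\log n/\log\log n)$ | $\mathcal O(\log n/\log\log n)$ | always |
| Theorem 3 | $\mathcal O(\log\log n)$ | $\mathcal O(\log n\log(n/\delta))$ | with probability $1-\delta$ |
| Corollary 2 | $\mathcal O(\log\log D)$ | fixed embeddings | with probability $1-\delta$ |

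*Table 1: Sampling costs are expectations. The probability $1-\delta$ is over the construction.*

## 2 Cost of kernel-based sampling

An *index* is a real matrix $A$ with $n$ columns. It may be random, and it is chosen independently of the embeddings. For each row $a$ we store the vector $\sum_i a_i\phi(\mathbf c_i)$. A *probe* is the inner product of $\phi(\mathbf h)$ with a stored vector. It returns $a^Tw$ in $\mathcal O(D)$ time. The index has *update cost* $u$ if each column has at most $u$ nonzero entries. Replacing the features of one class then takes $\mathcal O(Du)$ time.

A *sampler* knows $A$, has its own randomness, and learns about $w$ through adaptively chosen probes. It must handle every nonzero $w\in\mathbb R^n_{\ge0}$. Let $f_{A,w}$ be the distribution of its output given $A$. We condition on $A$ because the same index serves all the samples in a training run. The sampler is *exact* on $(A,w)$ if $f_{A,w}=q$. Arithmetic is exact, logarithms are in base 2, and $\mathrm{TV}$ denotes total variation distance.

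**Theorem 1.** *There is a constant $c>0$ such that the following holds for all large $n$ and all $u,r\ge1$. Suppose that an index has update cost $u$, its sampler makes at most $r$ probes, and $\mathbb E_A\,\mathrm{TV}(f_{A,w},q)\le 1/2$ for every $w$. Then*

$$u\ \ge\ \frac{c\log n}{\log(r\log n)}.$$

*In particular, $u+r=\Omega(\log n/\log\log n)$.*

The proof is in Appendix A. The theorem places no limit on the number of rows or the size of their entries. It also covers exact samplers that make $r$ probes in expectation, since we can stop them after $2r$ probes.

The idea is as follows. If about $s$ classes carry the weight, rows with far fewer than $n/s$ nonzero entries rarely meet these classes. Rows with far more than $n/s$ entries are too few to identify most of them. A typical class therefore needs a row of size about $n/s$, and this must hold at each of many scales $s$.

**Remark 1.** The bound already holds for softmax weights $w_i=e^{\tau\mathbf h^T\mathbf c_i}$ with unit vectors and $\tau=2\ln n$. Indeed, adding $n^{-2}$ to every weight of the hard instance shifts each probe by a known amount and changes $q$ by $o(1)$. The resulting weights lie in $[e^{-\tau},e^\tau]$ with high probability.

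## 3 Sublogarithmic samplers

### 3.1 Speculative tree sampling

Theorem 1 suggests a tree with about $\log n/\log\log n$ levels. Its nodes have many children, and we cannot afford to probe them all. We instead guess the distribution of the next child, and correct the guess by the maximal coupling used in speculative decoding [16].

Fix an integer $B\ge4$ and let $H=\lceil\log_B n\rceil$. Give each class an independent uniform address in $[B]^H$. The nodes of the tree are the address prefixes. Each node has a row indicating the classes below it. Each internal node has a second row, which weights these classes by their next digit. Each class also has its own unit row.

At an internal node, let $P_j$ be the fraction of its weight that lies in child $j$. The sampler proceeds as follows.

1. Probe the second row to obtain $\sum_j jP_j$, round it to the nearest integer $j^*$, and probe $P_{j^*}$.
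2. If $P_{j^*}\ge1/2$, let $g$ be the point mass at $j^*$. Otherwise let $g$ be uniform on $[B]$.
3. Draw $j\sim g$, probe $P_j$, and move to child $j$ with probability $\min\{1,P_j/g_j\}$.
4. On rejection, probe all $B$ children and move to child $j$ with probability proportional to $(P_j-g_j)_+$.

At a leaf, the sampler probes every class there and draws one in proportion to its weight.

**Theorem 2.** *This index stores $\mathcal O(n)$ vectors and has update cost at most $2H+2$. The sampler is exact for every choice of addresses and every $w$. For each $w$, its expected number of probes is at most*

$$3H+4B^{3/2}\sqrt H+3 .$$

The proof is in Appendix B. The guess is good when the weight in a node is widely spread, and also when one class holds nearly all of it. We show that a descent spends few levels between these two states, whatever $w$ is.

**Corollary 1.** *For $\log n/\log\log n\le r\le n$, the least update cost of an exact sampler with $\mathcal O(r)$ expected probes is $\Theta(\log n/\log r)$. The least value of update cost plus expected probes is $\Theta(\log n/\log\log n)$.*

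*Proof.* Apply Theorem 2 with $B=\max\{4,\lceil r^{1/3}\rceil\}$. Then $H=\mathcal O(\log n/\log r)=\mathcal O(r)$, and the probe bound is $\mathcal O(r)$. Theorem 1 gives the lower bounds, because $\log(r\log n)=\mathcal O(\log r)$ in this range. ∎

### 3.2 Scale-search sampling

A slightly larger update cost lets us avoid the descent. In a random binary tree, a class of probability $q_i$ tends to dominate its node from about level $\log(1/q_i)$ onward. From there, the method of [14] identifies it in $\mathcal O(\log\log n)$ probes. Two difficulties remain.

The first is to choose the starting level. Trying all levels costs $\log n$ probes, and under Zipf's law all levels matter about equally. We observe that the rescaled weight of a random node at level $a$ typically estimates the total probability of the classes with $q_i\le2^{-a}$. A noisy binary search over levels can therefore invert this function.

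The second is that these steps succeed with unknown probabilities that depend on the class. Once a class has been proposed, however, we can simulate independent trials of its own success probability. A Bernoulli factory then cancels that probability exactly.

**Theorem 3.** *For every $\delta\in(0,1/2)$ there is an index with update cost $\mathcal O(\log n\log(n/\delta))$ and $\mathcal O(n\log(n/\delta))$ stored vectors, with the following property. For every $w$, with probability at least $1-\delta$ over the index, the sampler is exact and makes $\mathcal O(\log\log n)$ probes in expectation. The constant in the probe bound is absolute.*

The construction and the proof are in Appendix C. If the class embeddings are fixed, we may let the index depend on them. This removes $n$ from the sampling cost.

**Corollary 2.** *Given fixed features $\phi(\mathbf c_1),\dots,\phi(\mathbf c_n)\in\mathbb R^D$ with $D\ge4$, polynomially many arithmetic operations suffice to build $\mathcal O(n\log(n/\delta))$ vectors with the following property. For every input satisfying (1), with probability at least $1-\delta$, the sampler is exact and makes $\mathcal O(\log\log D)$ probes in expectation.*

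The proof is in Appendix D.

### 3.3 Analysis and discussions

Sampled softmax needs the probability $q_i$ of each sampled class. This takes two probes. It also excludes the true class $t$. In Theorems 2 and 3, we do this by probing $w_t$ once and subtracting $a_tw_t$ from the answer for each row $a$.

**Remark 2.** During training, later weights depend on earlier samples. This does not affect the guarantees. The weight vectors of an ideal run with exact samples are independent of $A$. Under Theorem 2, the real run has this same distribution for every $A$, so the probe bound persists. Under Theorem 3, a union bound over an ideal run with $T$ weight vectors couples it to the real run with probability at least $1-T\delta$.

Corollary 1 describes training in which each sampled class is then updated. Theorem 3 and Corollary 2 are relevant when samples greatly outnumber updates.

The results are asymptotic. The constants in Theorem 3 are large, we report no experiments, and we do not claim that its parameters are optimal. Theorem 1 concerns the model of Section 2, and so does not restrict methods that exploit the geometry of the embeddings.

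## References

[1] A. S. Rawat, J. Chen, F. Yu, A. T. Suresh, S. Kumar. Sampled softmax with random Fourier features. NeurIPS, 2019.

[2] Y. Bengio, J.-S. Senécal. Adaptive importance sampling to accelerate training of a neural probabilistic language model. IEEE Trans. Neural Networks, 2008.

[3] G. Blanc, S. Rendle. Adaptive sampled softmax with kernel based sampling. ICML, 2018.

[4] A. Rahimi, B. Recht. Random features for large-scale kernel machines. NIPS, 2007.

[5] C. K. Wong, M. C. Easton. An efficient method for weighted sampling without replacement. SIAM J. Comput., 1980.

[6] J. Gillenwater, A. Kulesza, Z. Mariet, S. Vassilvitskii. A tree-based method for fast repeated sampling of determinantal point processes. ICML, 2019.

[7] A. J. Walker. An efficient method for generating discrete random variables with general distributions. ACM Trans. Math. Software, 1977.

[8] Y. Matias, J. S. Vitter, W.-C. Ni. Dynamic generation of discrete random variates. Theory Comput. Syst., 2003.

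[9] J. Chen et al. Adaptive sampled softmax with inverted multi-index: methods, theory and applications. arXiv:2501.08563.

[10] W. Bendada, G. Salha-Galvan. Two-level softmax sampling done right. arXiv:2610.10483.

[11] M. Pătraşcu, E. Demaine. Logarithmic lower bounds in the cell-probe model. SIAM J. Comput., 2006.

[12] A. Andoni, R. Krauthgamer, K. Onak. Streaming algorithms via precision sampling. FOCS, 2011.

[13] R. Jayaram, D. Woodruff. Perfect $L_p$ sampling in a data stream. FOCS, 2018.

[14] P. Indyk, E. Price, D. Woodruff. On the power of adaptivity in sparse recovery. FOCS, 2011.

[15] K. G. Larsen, J. Nelson, H. L. Nguyễn. Time lower bounds for nonadaptive turnstile streaming algorithms. STOC, 2015.

[16] Y. Leviathan, M. Kalman, Y. Matias. Fast inference from transformers via speculative decoding. ICML, 2023.

[17] N. Anari, R. Gao, A. Rubinstein. Parallel sampling via counting. STOC, 2024.

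[18] J. Beck, T. Fiala. "Integer-making" theorems. Discrete Appl. Math., 1981.

[19] U. Feige. On sums of independent random variables with unbounded variance and estimating the average degree in a graph. SIAM J. Comput., 2006.

[20] U. Feige, P. Raghavan, D. Peleg, E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

[21] M. Huber. Nearly optimal Bernoulli factories for linear functions. Combin. Probab. Comput., 2016.

[22] A. Lee, A. Doucet, K. Łatuszyński. Perfect simulation using atomic regeneration with application to sequential Monte Carlo. arXiv:1407.5770.

## Appendix A Proof of Theorem 1

Let
$$R=\lceil r\log^2n\rceil,\qquad J=\Big\lfloor\frac{\log n}{15\log R}\Big\rfloor .$$
The theorem is immediate if $u>\log n$ or $J=0$, so assume neither holds. It suffices to prove $u\ge J/3$. All $o(1)$ terms below are uniform in $u$ and $r$. We extend the sampler to all real vectors, still with at most $r$ probes, and we discard zero rows of $A$.

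**The hard instance.** Independently of $A$, draw $j$ uniformly from $[J]$ and set $s=R^{5j}\le n^{1/3}$. Draw independent $I_1,\dots,I_s$, uniform in $[n]$, and independent $\xi_1,\dots,\xi_s\sim N(\log n,1)$. Put
$$w=\sum_{k\le s}\xi_ke_{I_k},\qquad S=\{I_1,\dots,I_s\},\qquad C=\{I_1,\dots,I_{s/R}\}.$$

Call a row *sparse* if it has at most $n/(sR)$ nonzero entries, *dense* if it has at least $nR^4/s$, and *medium* otherwise. There are at most $us/R^4$ dense rows. Call a column *bad* if it has a nonzero entry in a medium row. Each row is medium for at most one value of $j$, so
$$\Pr(I_s\text{ is bad})\le u/J. \tag{2}$$

Let $\kappa=\lceil\log n\rceil$. Call the instance *regular* if

- the $I_k$ are distinct,
- $|\xi_k-\log n|\le2\sqrt{\log n}$ for all $k$, and
- no sparse row meets more than $\kappa$ elements of $S$.

A given sparse row violates the last condition with probability at most $R^{-\kappa}\le n^{-3}$, and there are at most $n^2$ rows. So the instance is regular with probability $1-o(1)$. In that case $w\ge0$, and $q$ is within $o(1)$ of the uniform distribution on $S$.

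**The sampler often outputs $I_s$ without touching $C$.** A run *touches* a column if it probes a sparse row that is nonzero there. Write $f=f_{A,w}$. Let $f^C(i)$ be the probability, over the sampler's randomness, that it outputs $i$ and touches no element of $C$.

Condition on $A$, $j$ and a regular $w$. Then $(I_1,\dots,I_s)$ is a uniform ordering of $S$, so the conditional expectation of $\min\{1,sf(I_s)\}$ is
$$\sum_{i\in S}\min\{1/s,f(i)\}\ \ge\ 1-\mathrm{TV}(f,q)-o(1).$$
A run touches at most $r\kappa$ elements of $S$. Given $I_s$, each other element of $S$ lies in $C$ with probability at most $2/R$. The conditional expectation of $s\,(f(I_s)-f^C(I_s))$ is therefore at most $2r\kappa/R=o(1)$. Averaging gives
$$\mathbb E\min\{1,sf^C(I_s)\}\ge\tfrac12-o(1). \tag{3}$$

**Hiding $I_s$ in $C$.** For a column $i$ that is not bad, let $\mathbf a(i)$ be its restriction to the dense rows. For a bad column, let $\mathbf a(i)=0$. Form the matrix with columns $\mathbf a(I_k)$ for $k\in\{1,\dots,s/R\}\cup\{s\}$. Let $\Pi$ be the orthogonal projection onto its row space, and let $\ell=\Pi_{ss}$.

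The trace of $\Pi$ is at most $us/R^4$, and the columns are exchangeable given $A$ and $j$. Hence $\mathbb E\,\ell\le u/R^3$, and
$$\Pr(\ell>R^{-2})\le u/R=o(1). \tag{4}$$

Let $\mathcal G$ be the event that $I_s$ is not bad and $\ell\le R^{-2}$. On $\mathcal G$, set $\lambda_k=\Pi_{ks}/(1-\ell)$ for $k\le s/R$. In all other cases set $\lambda_k=0$. The vector $e_s-\Pi e_s$ lies in the kernel of the matrix, so on $\mathcal G$,
$$\sum_k\lambda_k\mathbf a(I_k)=\mathbf a(I_s),\qquad\|\lambda\|_2^2=\frac{\ell}{1-\ell}\le\frac4{R^2}.$$
Also $\lambda_k=0$ when $I_k$ is bad, because the row space vanishes on zero columns. Define
$$w'=\sum_{k<s}(\xi_k+\xi_s\lambda_k)e_{I_k},\qquad w''=\sum_{k<s}\xi_ke_{I_k}.$$
On $\mathcal G$, the vectors $w$ and $w'$ give the same answer on every dense row and every medium row. They differ only on $C\cup\{I_s\}$.

Let $g_y(i)$ be the probability that the sampler, on input $y$, touches or outputs $i$. On $\mathcal G$, run it on $w$ and on $w'$ with the same randomness. The two runs agree up to and including the choice of the first sparse row that meets $C\cup\{I_s\}$. So if the run on $w$ outputs $I_s$ without touching $C$, the run on $w'$ touches or outputs $I_s$. That is,
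$$f^C(I_s)\le g_{w'}(I_s)\quad\text{on }\mathcal G. \tag{5}$$

**A hidden class is rarely touched.** Given $A$, $j$, all the $I_k$ and $\xi_s$, the coefficients of $w'$ and $w''$ are Gaussian vectors with identity covariance. Their means are at distance at most $2|\xi_s|/R$. Thus the distributions of $(A,j,I_s,w')$ and $(A,j,I_s,w'')$ are within total variation distance $\mathcal O(\log n/R)=o(1)$.

Given $(A,j,w'')$, the index $I_s$ is uniform in $[n]$. Moreover, $\sum_ig_y(i)\le rn/(sR)+1$ for every $y$. Therefore
$$\mathbb E\min\{1,sg_{w'}(I_s)\}\le\frac rR+n^{-2/3}+o(1)=o(1). \tag{6}$$
Combining (2)–(6) gives $\frac12-o(1)\le u/J+o(1)$. Hence $u\ge J/3$ for large $n$. ∎

## Appendix B Proof of Theorem 2

The tree has at most $2B^{H-1}\le2n$ internal nodes and at most $n$ nonempty leaves. Each class appears in two rows at each of $H$ internal nodes, in one leaf row, and in its own row. This gives the storage and update bounds.

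Step 3 selects child $j$ with probability $\min\{P_j,g_j\}$. It rejects with probability $\mathrm{TV}(P,g)=\sum_j(P_j-g_j)_+$. Step 4 therefore adds exactly $(P_j-g_j)_+$, and the chosen child has distribution $P$. This proves exactness.

Let $\pi$ be $q$ conditioned on the node reached at depth $\ell$, and let $\rho_\ell=\sum_i\pi_i^2$. Given $A$, the distribution of this node depends only on the first $\ell$ digits of the addresses. So, conditionally on these digits and on the node, the next digits are independent and uniform. The two lemmas below use this conditioning, with $\rho=\rho_\ell$.

**Lemma 1.** *The probability of rejection at depth $\ell$ is at most $2\sqrt{B\rho(1-\rho)}$.*

*Proof.* Suppose $\rho\le1/2$, and let $U$ be uniform on $[B]$. Since $\mathbb E\|P-U\|_2^2\le\rho$, we have $\mathbb E\,\mathrm{TV}(P,U)\le\frac12\sqrt{B\rho}$. When $g$ is a point mass, $\mathrm{TV}(P,g)\le1/2$ and $\mathrm{TV}(P,U)\ge1/2-1/B\ge1/4$. Hence $\mathrm{TV}(P,g)\le2\,\mathrm{TV}(P,U)$ for either choice of $g$, and the bound follows.

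Suppose $\rho>1/2$, and let $\eta=1-\max_i\pi_i\le1-\rho$. If $\eta<1/(2B)$, then $j^*$ is the digit of the heaviest class, and $\mathrm{TV}(P,g)\le\eta$. So in every case
$$\mathrm{TV}(P,g)\le\min\{1,2B\eta\}\le\sqrt{2B\eta}\le2\sqrt{B\rho(1-\rho)}.\qquad∎$$

The next lemma provides a bounded potential. Its use resembles that of pinning lemmas in parallel sampling [17].

**Lemma 2.** $\mathbb E[\rho_{\ell+1}]\ge\rho+\rho(1-\rho)/4$.

*Proof.* Let $j(i)$ be the next digit of class $i$. Averaging over the chosen child gives
$$\mathbb E[\rho_{\ell+1}]=\sum_{i:\,\pi_i>0}\pi_i^2\,\mathbb E[1/P_{j(i)}].$$
We have $\mathbb EP_{j(i)}=\pi_i+(1-\pi_i)/B\le(1+\pi_i)/2$. Using $1/x\ge2-x$ and $\pi_i\le\sqrt\rho$,
$$\mathbb E[\rho_{\ell+1}]-\rho\ \ge\ \tfrac12\sum_i\pi_i^2(1-\pi_i)\ \ge\ \tfrac12\rho(1-\sqrt\rho)\ \ge\ \tfrac14\rho(1-\rho).\qquad∎$$

Since $0\le\rho_\ell\le1$, Lemma 2 gives $\sum_{\ell<H}\mathbb E[\rho_\ell(1-\rho_\ell)]\le4$. By Lemma 1 and the Cauchy–Schwarz inequality, the expected number of rejections is at most $4\sqrt{BH}$. Each costs $B$ probes.

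In addition, there is one probe for the total weight, and there are three probes per level. By exactness, the output is independent of the addresses. Its leaf thus holds at most $1+(n-1)B^{-H}\le2$ classes in expectation. Adding these costs proves the theorem. ∎

## Appendix C Proof of Theorem 3

We may assume that $n$ exceeds a large constant, since otherwise we probe every class. Set
$$L=\lceil\log n\rceil,\qquad H=3L,\qquad\Delta=\lceil2\log L\rceil .$$
Let $\gamma\in(0,1/4)$ be a small absolute constant, to be fixed in Lemma 4.

After one probe for the total weight, we can treat probes as linear forms in $q$. We may also assume that $q_i\ge1/(2n)$ for all $i$. To see this, apply the sampler to $\tilde q_i=(q_i+1/n)/2$, whose probes are known affine functions of those of $q$. Then accept its output $i$ with probability $q_i/(2\tilde q_i)$. The overall acceptance probability is $1/2$, and an accepted class has distribution $q$.

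**The index.** In one *tree*, each class receives an independent uniform position $x_i\in[0,1)$ and an independent uniform sign $\sigma_i$. The nodes at level $a\in\{0,\dots,H\}$ are the dyadic intervals of length $2^{-a}$. Write $v_a(x)$ for the level-$a$ node containing $x$. Each node $v$ has three rows, which return
$$M(v)=\sum_{x_j\in v}q_j,\qquad S(v)=\sum_{x_j\in v}\sigma_jq_j,\qquad T(v)=\sum_{x_j\in v}\sigma_jx_jq_j .$$
The index consists of the unit rows and $K=\Theta(\log(n/\delta))$ independent trees. Its update cost is $\mathcal O(KH)$. The nodes of a tree determine at most $2n$ distinct nonempty sets of classes, so $\mathcal O(Kn)$ stored vectors suffice.

**Estimating the weight at a scale.** For integers $a$, define
$$F(a)=\sum_{j:\,q_j\le2^{-a}}q_j,\qquad G(a)=F(a)-a/L .$$
The function $G$ is strictly decreasing. For $2\Delta\le a\le2L$, a *draw at level $a$* is the value $2^aM(v)-a/L$, for a uniform tree and a uniform level-$a$ node $v$. Let $X_a$ be the minimum of 100 independent draws. For $a<2\Delta$, let $X_a=1-a/L$. Every use of $X_a$ below takes new draws.

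**Lemma 3.** *With probability at least $1-\delta/2$ over the index, every $a\in[-L,2L]$ satisfies*
$$\Pr\big(G(a+2\Delta)\le X_a\le G(a-2\Delta)\mid A\big)\ge0.98. \tag{7}$$

*Proof.* For $a<2\Delta$, the two inequalities always hold. For larger $a$, consider one draw from a new random tree. Each class lies in $v$ independently with probability $2^{-a}$.

The classes with $q_j\le2^{-a-2\Delta}$ contribute to $2^aM(v)$ a sum with mean $F(a+2\Delta)$ and variance at most $2^{-2\Delta}\le L^{-4}$. By Chebyshev's inequality, the draw is below $G(a+2\Delta)$ with probability at most $L^{-2}$.

With probability at least $1-L^{-2}$, no class with $q_j>2^{\Delta-a}$ lies in $v$. The remaining classes contribute independent nonnegative terms, with means at most $2^{-\Delta}\le1/L$ and total mean $F(a-\Delta)$. By Lemma 5, their sum is below $F(a-\Delta)+1/L$ with probability at least $1/13$. So the draw is at most $G(a-2\Delta)$ with probability at least $1/13-L^{-2}$.

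Given $A$, each of these two probabilities is an average of $K$ independent variables in $[0,1]$. By Hoeffding's inequality and a union bound over $a$, they are at most $10^{-4}$ and at least $1/15$, respectively, except with probability $\delta/2$. The minimum of 100 draws then violates (7) with probability at most $0.01+(14/15)^{100}<0.02$. ∎

**Locating a class.** The routine $\mathrm{Locate}$ takes a tree, a point $y\in[0,1)$ and an interval $W\subseteq[0,H]$ of levels. Its second step is the iteration of [14].

1. Choose $a^*\in W$ maximizing $2^a|S(v_a(y))|$. Set $a=a^*$ and $v=v_a(y)$.
2. While $a<H$, compute $\hat x=T(v)/S(v)$, replace $a$ by $\min\{H,\,a+1+\lfloor(a-a^*)/4\rfloor\}$, and set $v=v_a(\hat x)$.
3. If $v$ holds exactly one class, return it.

If any step is undefined, nothing is returned. The routine makes $\mathcal O(|W|+\log L)$ probes, because $a-a^*$ grows geometrically.

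For a class $i$ and a level $k\in W$, put $z=2^kq_i$ and
$$\Gamma_a=\sum_j\min\{2^{-a},\,2^aq_j^2/z^2\}=\frac1z\sum_jq_j\,2^{-|a-\log(z/q_j)|}. \tag{8}$$
Call $(i,k,W)$ *isolated* if $\sum_{a\in W}\Gamma_a\le24\gamma$. This property depends only on $q$.

**Lemma 4.** *If $\gamma$ is small enough, the following holds with probability at least $1-\delta/2$ over the index. For every isolated $(i,k,W)$, with a uniform tree and $y$ uniform in $v_k(x_i)$, $\mathrm{Locate}$ returns $i$ with probability at least $1/2$.*

*Proof.* Fix an isolated triple and take a new random tree.

*Step 1.* Fix $a\in W$. Classes $j\ne i$ with $2^aq_j>z$ lie in $v_a(y)$ with probability $2^{-a}$ each. The other classes $j\ne i$ contribute to $2^aS(v_a(y))$ a sum with second moment at most $\sum 2^aq_j^2$, the sum being over those classes. So, except with probability $64\Gamma_a$, the total contribution of all $j\ne i$ has magnitude at most $z/8$.

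Suppose this holds for all $a\in W$. Then level $k$ scores at least $7z/8$, and each level $a<k$ scores at most $5z/8$. A level whose node misses $i$ scores at most $z/8$. Hence $a^*\ge k$ and $x_i\in v_{a^*}(y)$.

*Step 2.* Note that $\Gamma_k=2^{-k}\sum_j\min\{1,q_j^2/q_i^2\}$. Except with probability $\Gamma_k$, the node $v_k(x_i)$ holds no class heavier than $i$. For $a=k+l$ with $l\ge0$, consider
$$\sum_j\sigma_j\frac{q_j}{q_i}\qquad\text{and}\qquad\sum_j\sigma_j\frac{q_j}{q_i}\,2^a(x_j-x_i),$$
summed over the classes $j\ne i$ in $v_a(x_i)$ with $q_j\le q_i$. Each sum has second moment at most $2^{-l}\Gamma_k$. By Chebyshev's inequality and a union bound over $l$, both have magnitude at most $2^{-3l/8}/800$ for every $l$, except with probability $\mathcal O(\Gamma_k)$. In that case, the estimate computed at $v_a(x_i)$ satisfies
$$|\hat x-x_i|\le2^{-a}\,2^{-3l/8}/400 .$$

Let $a'=a+1+\lfloor l/4\rfloor$. Except with probability $2^{-l/8}/50$, the distance from $x_i$ to the grid $2^{-a'}\mathbb Z$ is at least
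$$2^{-a'}\,2^{-l/8}/100\ \ge\ 2^{-a}\,2^{-3l/8}/200 .$$
These failure probabilities sum to less than $1/4$. When none of the failures occurs, $\hat x$ and $x_i$ share their node at every level up to $a'$. Since $a^*\ge k$, the routine moves from level $a$ to a level at most $a'$. It therefore stays on the path of $x_i$.

*Step 3.* Class $i$ is alone in its leaf except with probability $n2^{-H}\le n^{-2}$.

The success probability is at least $3/4-\mathcal O(\gamma)-n^{-2}$, which is at least $2/3$ for small $\gamma$. There are at most $n(H+1)^3$ triples. Hoeffding's inequality over the $K$ trees and a union bound complete the proof. ∎

From now on, fix an index for which the conclusions of Lemmas 3 and 4 hold.

**A trial.** A trial draws a uniform $\theta\in[-2,2]$, a uniform tree and a uniform $y\in[0,1)$. It then does the following.

1. Choose a uniform residue modulo $8\Delta$. The integers in $[-L,2L]$ with this residue are the *pivots*.
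2. Run the search of Lemma 6 on the pivots, using the test "$X_a\le\theta$" at pivot $a$. Call the result $\hat a$.
3. Add to $\hat a$ a uniform integer from $[-18\Delta,18\Delta]$. Let $W$ consist of the levels in $[0,H]$ within $2\Delta$ of the result.
4. Run $\mathrm{Locate}$ with the chosen tree, $y$ and $W$.

A trial makes $\mathcal O(\log L)$ probes.

**An event of known probability.** For a class $i$, let $b=\lfloor\log(1/q_i)\rfloor$. Independently of the trial, draw $\alpha=X_{b-7\Delta}$, $\beta=X_{b+7\Delta}$ and a uniform $V\in[0,1]$. Let $\Theta=[\beta,\alpha]\cap[-2,2]$. If $\Theta$ is empty or shorter than $q_i$, replace it by $[-2,2]$.

Put $\lambda=|\Theta|/4$. Let $k$ be the largest integer with $\lambda2^{-k}\ge\gamma q_i$, and note that $0\le k\le H$. Using the tree of the trial, define
$$E_i=\{\theta\in\Theta,\quad y\in v_k(x_i),\quad V\le\gamma q_i2^k/\lambda\}.$$
Given $\alpha$, $\beta$ and the tree, this event has probability exactly $\gamma q_i$. Conditioning on $E_i$ therefore leaves the distributions of $\alpha$, $\beta$, the tree and the randomness of Steps 1–3 unchanged. It makes $\theta$ uniform in $\Theta$ and $y$ uniform in $v_k(x_i)$.

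It follows that, for any given $i$, we can simulate a trial conditioned on $E_i$ with $\mathcal O(\log L)$ probes. This gives us independent coins with success probability
$$\mu_i=\Pr(\text{the trial returns }i\mid E_i).$$

**A lower bound on $\mu_i$.** We show that $\mu_i\ge1/200$ for every $i$. Condition on $E_i$. By (7), with probability at least $0.96$,
$$G(b-5\Delta)\le\alpha\le G(b-9\Delta),\qquad G(b+9\Delta)\le\beta\le G(b+5\Delta).$$
Assume these inequalities, and write $Q=F(b-5\Delta)-F(b+5\Delta)\ge q_i$. Then $\Theta=[\beta,\alpha]$ and
$$4\lambda\ge Q+10\Delta/L. \tag{9}$$

Let $a_\theta=\min\{a:G(a)\le\theta\}$. Since $\theta\in\Theta$, we have $|a_\theta-b|\le9\Delta$. With probability $1/2$, no pivot lies in $[a_\theta-2\Delta,\,a_\theta+2\Delta)$. In that case, by (7), every test correctly decides whether $a\ge a_\theta$ with probability at least $0.98$. The search then returns $\hat a\in[a_\theta,a_\theta+8\Delta]$ with probability at least $2/3$. Given this, the shifted value lies within $\Delta$ of $b$ with probability at least $1/18$. Assume that all of this occurs. Then
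$$[b-\Delta,b+\Delta]\cap[0,H]\ \subseteq\ W\ \subseteq\ [b-3\Delta,b+3\Delta].$$

By the choice of $k$, the number $z=2^kq_i$ satisfies $\lambda/(2\gamma)<z\le\lambda/\gamma$. With (9), this gives $1/L\le z\le1/\gamma$. Hence $|\log z|\le\Delta-1$, and so $k\in W$.

Now sum (8) over $a\in W$. A class counted in $Q$ contributes at most $3q_j/z$. Every other class has $|\log(1/q_j)-b|\ge5\Delta$. For such a class, $\log(z/q_j)$ is at distance at least $\Delta$ from $W$, so it contributes at most $2^{1-\Delta}q_j/z$. By (9),
$$\sum_{a\in W}\Gamma_a\le\frac{3Q+2^{1-\Delta}}z\le\frac{12\lambda}z<24\gamma .$$
The triple $(i,k,W)$ is therefore isolated. Given $k$ and $W$, the tree is still uniform and $y$ is uniform in $v_k(x_i)$, so Lemma 4 applies. Altogether,
$$\mu_i\ge0.96\cdot\tfrac12\cdot\tfrac23\cdot\tfrac1{18}\cdot\tfrac12>\tfrac1{200}.$$

**The sampler.** Let $\eta=1/400$. Repeat the following round until a class is accepted.

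1. Run a trial.
2. If it returns a class $i$, probe $q_i$, draw $\alpha,\beta,V$ and check whether $E_i$ holds.
3. If $E_i$ holds, accept $i$ with probability $\eta/\mu_i$, using Lemma 7 and the $\mu_i$-coins.

One round accepts class $i$ with probability
$$\gamma q_i\cdot\mu_i\cdot\frac{\eta}{\mu_i}=\gamma\eta\,q_i .$$
The rounds are independent, so the output has distribution exactly $q$. The expected number of rounds is $1/(\gamma\eta)$. Each round makes $\mathcal O(\log L)=\mathcal O(\log\log n)$ probes in expectation. ∎

## Appendix D Proof of Corollary 2

If $n\le D$, apply Theorem 3. Otherwise we split the classes fractionally into small groups with equal feature sums, using the linear-algebra step of Beck and Fiala [18].

Let $y\in\mathbb R^n_{\ge0}$ have support of size $N$. Consider the vectors $z$, with entries in $[0,1]$ indexed by this support, that satisfy
$$\sum_iz_iy_i\phi(\mathbf c_i)=\tfrac12\sum_iy_i\phi(\mathbf c_i),\qquad\sum_iz_i=N/2 .$$
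The constant vector $1/2$ is feasible. While more than $D+1$ coordinates are fractional, we can move them along the kernel of the constraints until one reaches $0$ or $1$. This yields a solution with at most $D+1$ fractional coordinates. The vectors $(z_iy_i)$ and $((1-z_i)y_i)$ add up to $y$ and have equal feature sums. Each has support of size at most $N/2+D+1$.

Start from the all-ones vector and split recursively to depth $\lceil\log(n/D)\rceil$. We obtain at most $2n/D$ vectors $y^{(1)},y^{(2)},\dots$ that add up to the all-ones vector. Each has support of size at most $3D+2$, and all have the same feature sum.

For every input, the total $\sum_iy^{(g)}_iw_i$ is thus the same for all groups $g$. Choosing $g$ uniformly, and then $i$ in proportion to $y^{(g)}_iw_i$, gives exactly $q$. Apply Theorem 3 to each group with failure probability $\delta/n$, and take a union bound. ∎

## Appendix E Toolbox

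**Lemma 5** (Feige [19]). *If $Y_1,\dots,Y_N$ are independent and nonnegative with $\mathbb EY_j\le\varepsilon$ for some $\varepsilon>0$, then*
$$\Pr\Big(\sum_jY_j<\sum_j\mathbb EY_j+\varepsilon\Big)\ge\frac1{13}.$$

**Lemma 6** (Noisy binary search [20]). *Suppose that we can test whether a pivot lies at or beyond an unknown threshold, and that each test is correct with probability at least $0.98$ given the past. Then $\mathcal O(\log N)$ tests find the first such pivot among $N$, with probability at least $2/3$.*

*Proof.* Attach an infinite path below each leaf of a balanced search tree. At each step, test the two boundaries of the current interval. Move up if the answers exclude the target. Otherwise move down, using one more test at a branching node. Each step moves along the route to the correct path, or further down that path, with conditional probability at least $0.94$. By Azuma's inequality, after $\mathcal O(\log N)$ steps the walk is on the correct path with probability at least $2/3$. ∎

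**Lemma 7.** *Given independent coins with unknown success probability $\mu\ge2\eta$, where $\eta\in(0,1/2)$ is known, one can generate a coin with success probability $\eta/\mu$ using $\mathcal O(\eta^{-2})$ flips in expectation.*

*Proof.* We use the construction of [22]. Huber [21] shows that if $C>1$ and $Cp\le1-\varepsilon$, then a $Cp$-coin can be generated from at most $9.5\,C/\varepsilon$ flips of a $p$-coin in expectation. Apply this with $p=1-\mu$, $C=1/(1-\eta)$ and $\varepsilon=\eta$.

Draw $N\ge0$ with $\Pr(N=k)=\eta(1-\eta)^k$. Report success if $N$ independent $Cp$-coins all succeed. This happens with probability $\sum_{k\ge0}\eta(1-\mu)^k=\eta/\mu$. Since $\mathbb EN\le1/\eta$, the bound on the number of flips follows. ∎
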